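# Scaling theory of localization on hierarchical lattices in the three symmetry classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Migdal–Kadanoff hierarchical lattices whose vertices carry independent scattering matrices from Dyson's circular ensembles, without truncating the number of channels. On the two-dimensional diamond lattice, the orthogonal and unitary networks are proved to be exponentially localized, however well the edges conduct. For edges of large mean conductance $m_0$ and bounded fourth central moment, the localization length satisfies $\log_2\xi\simeq3m_0$ and $\log_2\xi\simeq\frac92m_0^2$, respectively. The symplectic conductance instead grows as $\frac16\log_2L$. On the lattices of dimension above two, all three classes pass from localization to Ohm's law, possibly through an interval of critical parameters. In dimension $2-1/k$ with $k$ large, and for the same well-conducting edges, the mean and variance of the symplectic conductance stay between positive constants as $L\to\infty$.

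---

Two theories describe how the conductance $g$ of a disordered sample changes with its size. The first is the scaling theory [1,2], supported by expansions of the $\sigma$-model in $1/g$. In dimension $d=2$ it predicts localization in the orthogonal ($\beta=1$) and unitary ($\beta=2$) classes, on lengths exponentially large in $g$ and $g^2$, and a metal in the symplectic class ($\beta=4$). For $d>2$ it predicts a transition in all three. The expansions are formal, and they give no information once $g$ is of order one.

The second is the Fokker–Planck approach [3], which covers all values of $g$ but only wires. Frahm [4] obtained its correlation functions for $\beta=2$ and matched two conductance moments with the $\sigma$-model. He also used the identity

$$\partial_t\langle g\rangle=-2\beta\big(\langle g^2\rangle+\theta\langle g_2\rangle\big),\qquad \theta=\frac2\beta-1, \tag{1}$$

where $g_j=\sum_iT_i^j$ and $g=g_1$, to exclude the finite limiting conductance that had been predicted for symplectic wires [5]. That discrepancy was resolved in Ref. [6].

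Equation (1) raises two questions. For $\beta=1,2$ it says that a quantum wire conducts no better than a classical one. Does such an inequality survive for $d>1$, where it could connect weak with strong localization? And can the behavior that it forbids for $\beta=4$ occur for $1<d<2$, as numerical work on fractals suggests [7]?

For real potentials on $\mathbb Z^d$, recent preprints establish pure point spectrum for $d=2$, extended states for $d\ge3$ [8], and diffusion for $d=3$ [9]. Their theorems do not concern the two-dimensional scaling law or its dependence on $\beta$. Real-space renormalization schemes [10,11] address the scaling law, but they are approximate or keep only a few channels at each step. The hierarchical Anderson model of Dyson type is a different model, in which localization persists above spectral dimension two [12].

In this paper we answer both questions, and prove the phase diagram of the scaling theory, for networks on hierarchical lattices [13]. Theorem 1 gives localization for $d\le2$ and $\beta=1,2$, with arbitrary edges. For edges of large conductance and bounded fourth central moment, Theorem 2 gives the two-dimensional scaling laws, and Theorem 4 gives the symplectic metal and the phase of finite conductance. Theorem 3 treats $d>2$. The main difficulty is that the number of channels grows without bound while $g$ need not. Every estimate must therefore be uniform in the number of channels.

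Let $p_0,p_1,\dots$ be a bounded sequence of positive integers. The lattice of generation $0$ is an edge. Generation $n+1$ has $p_n$ parallel branches, each made of two copies of generation $n$ joined at a new vertex. The length is $L_n=2^n$ and the cross section is $\Sigma_n=p_0\cdots p_{n-1}$. For periodic $p_n$, the relation $\Sigma_n\asymp L_n^{d-1}$ defines the dimension $d$.

The choice $p_n\equiv2$ is the diamond lattice, with $d=2$, and $p_n\equiv4$ has $d=3$. The lattices of dimension $2-1/k$ and $2+1/k$ have $p_n=2$, except that $p_n=1$, respectively $p_n=4$, when $k$ divides $n+1$.

The edges are independent, identically distributed $N$-channel scatterers of class $\beta$, with transmission eigenvalues in $(0,1]$. Examples are ideal leads, barriers and the wires of Ref. [3]. Each internal vertex scatters all channels that meet there by an independent matrix from the circular ensemble of class $\beta$. The two end vertices are reservoirs.

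We write $g^{(n)}$ for the conductance of generation $n$, and $m_n$, $s_n^2$ for its mean and variance. For $\beta=4$ a Kramers pair counts as one channel, $\mathrm{tr}$ is half the ordinary trace, and diagonal matrices are scalar on each pair. The symbol $X^R$ denotes the transpose for $\beta=1$ and the quaternion dual for $\beta=4$.

Parallel composition unites the lists of transmission eigenvalues. For the series composition $A\circ B$, let $\Gamma$ be the $\nu\times\nu$ diagonal matrix listing the transmission eigenvalues of $A$ and $B$, and put $\tau=\Gamma^{1/2}$, $r=(1-\Gamma)^{1/2}$. The vertex matrix $U$ absorbs the inner unitary factors in the polar decompositions of $A$ and $B$ [14]. Up to outer factors, the scattering matrix of $A\circ B$ is then

$$S=r+Z,\qquad Z=\tau K\tau,\qquad K=(U^{-1}+r)^{-1}. \tag{2}$$

Its transmission eigenvalues are again almost surely positive. Indeed, $\det S_{AB}$ is analytic in $U$, and it is nonzero when $U$ exchanges $A$ and $B$. Unitarity of $S$ gives

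$$Z^*Z=\Gamma-rZ-Z^*r,\qquad ZZ^*=\Gamma-Zr-rZ^*. \tag{3}$$

Let $G_A,G_B$ be the conductances of $A$ and $B$, and put

$$G=G_A+G_B,\qquad h=G_AG_B/G,\qquad \lambda=G_B/G,\qquad \mu=G_A/G.$$

Let $v$ be the diagonal matrix equal to $\lambda$ on $A$ and $-\mu$ on $B$. Then $\mathrm{tr}\,\Gamma v=0$ and $\mathrm{tr}\,\Gamma v^2=h$. The conductance of $A\circ B$ is $g=\mathrm{tr}\,v^2-\mathrm{tr}\,SvS^*v$, that is,

$$g=h-\chi-2\,\mathrm{Re}\,u_{v^2r},\qquad \chi=\mathrm{tr}\,ZvZ^*v,\qquad u_D=\mathrm{tr}\,ZD. \tag{4}$$

In Lemmas 1–4, $A$ and $B$ are fixed and averages are over $U$. Invariance under $U\to e^{i\varphi}U$ gives $\langle Z\rangle=0$ and $\langle u_D^2\rangle=0$. With (3) it also gives $\langle g\rangle\le\min(G_A,G_B)$.

We begin with the counterpart of Eq. (1). Its positivity is also visible in the $\sigma$-model formulas for compound scattering [15].

**Lemma 1.** *For $\beta=1,2$ we have $\langle g\rangle\le h$.*

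*Proof.* Let $\beta=2$. By (4), it suffices to show that the matrix $\langle|K_{ab}|^2\rangle$ is positive semidefinite. Now $K_{ab}=\partial_{X_{ba}}\log\det(1+UX)$ at $X=r$. Expand in irreducible polynomial representations,

$$\log\det(1+UX)=\sum_\pi c_\pi\,\mathrm{tr}\,\pi(U)\pi(X).$$

Schur orthogonality gives

$$\langle|K_{ab}|^2\rangle=\sum_\pi\frac{|c_\pi|^2}{\dim\pi}\,\|\partial_{ba}\pi(r)\|_{\rm HS}^2 .$$

Write $\pi(X)=\iota^*X^{\otimes l}\iota$ with an isometry $\iota$. Let $J_{ia}$ be $\iota$ followed by contraction of the $i$th tensor factor with the $a$th basis vector. With $\mathcal R=r^{\otimes(l-1)}\ge0$ we have $\partial_{ba}\pi(r)=\sum_iJ_{ib}^*\mathcal RJ_{ia}$. For real $w_a$ put $E_{ij}=\sum_aw_aJ_{ia}J_{ja}^*$. Then

$$\sum_{a,b}w_aw_b\|\partial_{ba}\pi(r)\|_{\rm HS}^2=\sum_{i,j}\mathrm{tr}\,\mathcal RE_{ij}\mathcal RE_{ij}^*\ge0 .$$

For $\beta=1$ we build (2) from $U$ by inserting one barrier at a time. (A related average, for closing a channel completely, is used in Ref. [8].) Let $\mathcal E(S,w)=\frac12\sum_{i,j}|S_{ij}|^2(w_i-w_j)^2$.

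Suppose that inserting the barrier in channel $a$ turns $S$ into $S'$. We may average over a phase in that channel, since this preserves the law of $S$. For $i,j\ne a$, summing a geometric series gives

$$\overline{|S'_{ij}|^2}=|S_{ij}|^2+\frac{r_a^2|S_{ia}|^2|S_{ja}|^2}{1-r_a^2|S_{aa}|^2},\qquad \overline{|S'_{ia}|^2}=\frac{\Gamma_a|S_{ia}|^2}{1-r_a^2|S_{aa}|^2}.$$

This is the star–mesh transformation for a star with arms $|S_{ia}|^2$ and $\Gamma_a/r_a^2$. Hence, if $w'$ and $w$ differ only at $a$,

$$\overline{\mathcal E(S',w')}\le\mathcal E(S,w)+\Gamma_ar_a^{-2}(w'_a-w_a)^2 .$$

Take $w'_a=v_a$ and $w_a=\Gamma_av_a$ in every channel with $r_a>0$. We obtain $\langle g\rangle\le\langle\mathcal E(U,\Gamma v)\rangle+\mathrm{tr}\,\Gamma r^2v^2$. Since $\langle|U_{ij}|^2\rangle=(1+\delta_{ij})/(\nu+1)$, the first term is at most $\mathrm{tr}\,\Gamma^2v^2$. The two traces add up to $h$. ∎

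**Lemma 2.** *Write $\hat x=\min(x,1)$. For all three classes:*

*(a) $\langle\hat g^{1/4}\rangle\le C_1(\hat G_A\hat G_B)^{1/4}$, with an absolute constant $C_1$.*

*(b) If $G\le G_0$ and $\epsilon>0$, then $\mathbb P(g\le\epsilon)\ge c(\epsilon,G_0)>0$.*

*Proof.* Put $\Lambda=(1-r)/(1+r)\le\Gamma$ and $Q=\Lambda^{1/2}\frac{1-U}{1+U}\Lambda^{1/2}$. Then $Q$ is anti-Hermitian, and (2) reads $S=2(1+Q)^{-1}-1$. Commuting with the projection onto $A$ shows that $g\le4\,\mathrm{tr}\,Q_{AB}Q_{AB}^*$.

Let $\varphi_j$ be the eigenphases of $-U$. Given them, the law of $U$ is invariant under permutations of the channels. Hence all off-diagonal entries of $\frac{1-U}{1+U}$ have the same mean square, and

$$\langle g\mid\varphi\rangle\le8G_AG_BX,\qquad X=\nu^{-2}\sum_j\cot^2(\varphi_j/2). \tag{5}$$

The points $x_j=\nu\varphi_j\in(-\pi\nu,\pi\nu]$ have density $1/2\pi$, and $X\le4\sum x_j^{-2}$. Treating the points with $|x_j|\le t^{-1/2}$ separately gives $\mathbb P(X>t)\le Ct^{-1/2}$. This proves (a) when $G_A,G_B\le1$. In the other cases use $\langle g\rangle\le\min(G_A,G_B)$.

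For (b) it suffices, by (5), to bound $\mathbb P(X\le232/R)$ from below uniformly in $\nu$, for each large $R$. For each of the finitely many $\nu\le R$ this probability is positive, so let $\nu>R$. With probability at least $\frac12$, the interval $I=[-R,R]$ contains $l\le2R$ points and $\sum_{x_j\notin I}x_j^{-2}\le2/R$.

Given the outer points, the inner ones have density proportional to

$$\prod_{i<j}\Big|\sin\frac{x_i-x_j}{2\nu}\Big|^\beta\prod_iw(x_i),$$

with $w$ log-concave on $I$. Contract $I$ by a factor $10$ towards a maximum of $w$. This does not decrease $w$, and it decreases each sine by at most a factor $10$. With conditional probability at least $10^{-l-\beta l(l-1)/2}$, all inner points therefore lie in an interval $I'$ of length $R/5$.

On this event, two fifths or more of the points $x\in[-R/2,R/2]$ are at distance at least $R/5$ from $I'$. These satisfy $\sum_j\mathrm{dist}(x_j,x)^{-2}\le50/R+8/R$. Rotation invariance finishes the proof. ∎

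Put $q_n=\langle\min(g^{(n)},1)^{1/4}\rangle$ and $q_*=1/(2C_1\sup p_n)$. Lemma 2(a) gives $q_{n+1}\le C_1p_nq_n^2$, so that

$$q_n<q_*\quad\Longrightarrow\quad q_{n+j}\le2q_*\,2^{-2^j}\quad(j\ge0). \tag{6}$$

Moreover $q_n^4\le m_n\le N\Sigma_nq_n$. Three properties are thus equivalent: $q_n<q_*$ for some $n$; $m_n\to0$; and $m_n$ decays exponentially in $L_n$. When they hold, we call the network *localized*.

We also need elementary bounds on $h(x,y)=xy/(x+y)$. For $m>0$ put $\zeta=x-m$, $\zeta'=y-m$ and $\Delta=(x-y)^2/4(x+y)$. Then

$$h=\frac{x+y}4-\Delta,\qquad \frac{(\sqrt x-\sqrt y)^2}4\le\Delta\le\frac{\zeta^2+\zeta'^2}{2m},\qquad \Big|h-\frac m2\Big|\le\frac{\max(|\zeta|,|\zeta'|)}2. \tag{7}$$

For the upper bound on $\Delta$, treat the cases $x+y\ge m$ and $x+y<m$ separately.

**Theorem 1.** *Let $\beta\in\{1,2\}$, let all $p_n\le2$, and let the edges be arbitrary. Then the network is localized. If $\xi$ is the first length $L_n$ with $m_n\le1$, then $q_n\le Ce^{-cL_n/\xi}$, with absolute constants $C,c>0$.*

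*Proof.* Lemma 1 and (7) give

$$m_{n+1}\le m_n-\mathrm{var}\sqrt{g^{(n)}}. \tag{8}$$

Suppose that $\epsilon\le m_{n+1}\le m_n\le m$. In each branch $G\le4m$ with probability at least $\frac12$. By Lemma 2(b), $\mathbb P(g^{(n+1)}\le\epsilon/4)\ge c$, where $c=c(\epsilon,m)>0$.

If $\langle\sqrt{g^{(n+1)}}\rangle\ge\frac34\sqrt\epsilon$, then $\mathrm{var}\sqrt{g^{(n+1)}}\ge c\epsilon/16$. Otherwise this variance is at least $\epsilon-\frac9{16}\epsilon$. By (8), *a number of steps depending only on $m$ and $\epsilon$ takes any mean below $m$ to a mean below $\epsilon$.* Choose $\epsilon<q_*^4$ and apply (6). ∎

We now turn to large conductances. A *word* is a product $W=Z_1D_1\cdots Z_\ell D_\ell$, with letters $Z_i\in\{Z,Z^*\}$ and bounded real diagonal matrices $D_i$. The junction $D_i$ is *mixed* if one of $Z_i,Z_{i+1}$ is $Z$ and the other is $Z^*$, indices being cyclic. It is *centered* if $\mathrm{tr}\,\Gamma D_i=0$. A word is *admissible* if all its mixed junctions, with at most one exception, are centered.

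For random variables, $O(1)$ will mean that every moment is bounded independently of $A$, $B$ and $\nu$.

**Lemma 3.** *If $W$ is an admissible word of fixed length, then $\mathrm{tr}\,W=O(1)$.*

*Proof.* Put $M=\Gamma-Zr$. The law of $U$ is invariant under $\delta U=YU+UY^R$ for anti-Hermitian $Y$. Here and below, terms containing $R$ are absent for $\beta=2$. Extend complex-linearly in $Y$ and rescale $Y$ by $\tau$ on both sides. We get $\langle\delta_YF\rangle=0$ for every polynomial $F$ in $Z,Z^*$, where

$$\delta_YZ=MYZ+(MYZ)^R,\qquad \delta_YZ^*=-Z^*YM^*-(Z^*YM^*)^R. \tag{9}$$

Apply this to $FW_{ij}$, with $Y$ the matrix unit $e_{ij}$, and sum over $i,j$. The result is

$$\langle F\,\mathcal LW\rangle=-c_\beta\langle\delta_WF\rangle, \tag{10}$$

where $c_1=c_2=1$, $c_4=\frac14$, and

$$\begin{aligned}\mathcal LW={}&\sum_{W=W_1ZW_2}\big[\mathrm{tr}(W_1M)\,\mathrm{tr}(ZW_2)+\theta\,\mathrm{tr}(ZW_1^RM^RW_2)\big]\\&-\sum_{W=W_1Z^*W_2}\big[\mathrm{tr}(W_1Z^*)\,\mathrm{tr}(M^*W_2)+\theta\,\mathrm{tr}(M^*W_1^RZ^*W_2)\big].\end{aligned}$$

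By (3),

$$\mathcal G:=\mathrm{Re}\,\mathrm{tr}\,M=\tfrac12(G+\mathrm{tr}\,Z^*Z)\ge G/2,\qquad \langle\mathcal G\rangle=G.$$

Since $\|Z\|\le2$, a trace that contains two letters or a factor $\Gamma$ is at most $C\mathcal G$ in modulus.

Rotate $W$ so that the exceptional junction, if there is one, comes last. By the symmetry $U\to U^*$ we may assume $Z_1=Z$. With $\psi=\mathrm{tr}\,W$, write $\mathcal LW=\psi\,\mathrm{tr}\,M+\Xi$. The real part of (10) with $F=\bar\psi|\psi|^{2j-2}$ gives

$$\langle\mathcal G|\psi|^{2j}\rangle\le\langle|\Xi|\,|\psi|^{2j-1}\rangle+C\langle\mathcal G|\psi|^{2j-2}\rangle. \tag{11}$$

If $\ell=1$, then $|\Xi|\le C\mathcal G$. Young's inequality gives $\langle\mathcal G|\psi|^{2j}\rangle\le CG$, so $\psi=O(1)$. In particular $\mathcal G=G+O(1)$, which settles all words when $G\le1$.

For $G\ge1$ we use induction on $\ell$. The $\theta$-terms of $\Xi$ are $O(G)$, and so are the factors containing $M$ or $M^*$. The factors $\mathrm{tr}(ZW_2)$ and $\mathrm{tr}(W_1Z^*)$ are traces of shorter admissible words, except when the selected $Z^*$ is the last letter.

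In that case $\mathrm{tr}(W_1Z^*)$ contains $Z^*Z$ cyclically, and (3) reduces it to shorter admissible words. For $\ell=2$ the term $\mathrm{tr}\,\Gamma D_1$ also appears, and it vanishes. Hence $\Xi=O(G)$. Hölder's inequality in (11) gives $\psi=O(1)$. ∎

Subtracting a multiple of the identity from $D$ and using (3), we obtain

$$\mathrm{tr}\,ZDZ^*D'=\mathrm{tr}(\Gamma D)\,\mathrm{tr}(\Gamma D')/G+O(1). \tag{12}$$

To follow the shape of the transmission spectrum, put

$$J(x)=\sum_i\log(1+T_i\sinh^2x)=gx^2+ax^4+bx^6+\cdots,$$

so that $a=\frac13g-\frac12g_2$ and $b=\frac2{45}g-\frac13g_2+\frac13g_3$. Then $|a|\le g/3$ and $|b|\le g$. The values $a=b=0$ correspond to $g_2=\frac23g$ and $g_3=\frac8{15}g$, as in a diffusive wire.

In the next lemma, the leading terms of (13) are Nazarov's circuit theory [16]. Those of (14) and (15) were computed diagrammatically by Brouwer and Beenakker [17]. What we need are errors controlled by $G$ alone, together with the next order for $\beta=2$.

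**Lemma 4.** *The composition $A\circ B$ satisfies $g=h+O(1)$ and*

$$a=\lambda^4a_A+\mu^4a_B+O(1),\qquad b=\lambda^6b_A+\mu^6b_B-\frac4G(\lambda^3a_A-\mu^3a_B)^2+O(1). \tag{13}$$

*For $G\ge1$, with $\kappa=\mathrm{tr}\,v^2\Gamma^2$,*

$$\langle g\rangle=h-\theta\kappa/G+O(G^{-1}), \tag{14}$$

$$\mathrm{var}\,g=\frac2\beta\Big[\frac{\kappa^2}{G^2}+\frac{2\,\mathrm{tr}\,v^4\Gamma^2r^2}G+\frac{2(\mathrm{tr}\,v^2\Gamma r^2)^2}{G^2}\Big]+O(G^{-1}). \tag{15}$$

*If moreover $\beta=2$, then*

$$\langle g\rangle=h-\frac{\mathrm{tr}\,v^2\Gamma^2r^2}{G^2}-\frac{(\mathrm{tr}\,v\Gamma^2)^2}{G^3}+O(G^{-2}). \tag{16}$$

*Proof.* The words in (4) are admissible, so $g=h+O(1)$.

Let $V$ equal $\tanh x$ on $A$ and $-\tanh y$ on $B$, and put $o=V/(1-r^2V^2)$. The polar decomposition of $S$, followed by a block factorization, gives

$$\begin{aligned}J(x+y)-J_A(x)-J_B(y)&=\mathrm{tr}\log(1-SVS^*V)-\mathrm{tr}\log(1-r^2V^2)\\&=\mathrm{tr}\log\Big[1-\begin{pmatrix}Z&0\\0&Z^*\end{pmatrix}\begin{pmatrix}rVo&o\\o&rVo\end{pmatrix}\Big].\end{aligned}$$

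The last logarithm expands into words whose mixed junctions all equal $o$. Also $2\,\mathrm{tr}\,\Gamma o=J_A'(x)-J_B'(y)$.

Solve $J_A'(x)=J_B'(y)$, $x+y=z$ in formal power series of $z$. The coefficients of the solution are bounded, because those of $J_A/G$ and $J_B/G$ are. Every coefficient of $o$ is then bounded and centered. By Lemma 3, each coefficient of $J(z)$ equals, up to $O(1)$, that of the stationary value of $J_A(x)+J_B(z-x)$. Expansion about $x=\lambda z$ gives (13).

For the remaining statements we use

$$\mathcal L(ZD)=Gu_D+O(1),$$

$$\begin{aligned}\mathcal L(ZvZ^*v)&=(G-u_r)\chi-(u_{vr}+\bar u_{vr})\bar u_{vr}+\theta\,\mathrm{tr}(ZM^RvZ^*v-M^*vZZ^*v)\\&=G\chi-\theta\kappa+O(1).\end{aligned} \tag{17}$$

The last step uses (3) and Lemma 3. Equation (10) with $F=1$ now gives (14).

For $F=\chi$ or $F=\bar u_D$, the two halves of (9) contribute equally. Thus $c_\beta\delta_WF=\frac2\beta\delta'_WF$, where $\delta'$ keeps only the first halves. By (3), (12) and Lemma 3,

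$$-\delta'_{ZD}\bar u_D=\mathrm{tr}\,Z^*ZDM^*D=\mathrm{tr}\,\Gamma^2D^2+(\mathrm{tr}\,\Gamma rD)^2/G+O(1).$$

Next,

$$\delta'_Y\chi=\mathrm{tr}\,MYZvZ^*v-\mathrm{tr}\,ZvZ^*YM^*v .$$

For $Y=ZD$ and for $Y=ZvZ^*v$, the first trace consists of admissible words. In the second, eliminate $Z^*Z$ by (3). For $Y=ZD$ all resulting words are admissible. For $Y=ZvZ^*v$ the only exception is $\mathrm{tr}\,Zv^2\Gamma Z^*v^2\Gamma=\kappa^2/G+O(1)$.

Inserting these into (10) yields, with errors $O(G^{-1})$,

$$\langle|u_D|^2\rangle\simeq\frac2\beta\Big[\frac{\mathrm{tr}\,\Gamma^2D^2}G+\frac{(\mathrm{tr}\,\Gamma rD)^2}{G^2}\Big],\qquad \langle\chi u_D\rangle\simeq0,\qquad \mathrm{var}\,\chi\simeq\frac{2\kappa^2}{\beta G^2}.$$

Together with (4), this is (15). For $\beta=2$, the first line of (17) gives exactly $G\langle\chi\rangle=\langle\chi u_r\rangle+\langle|u_{vr}|^2\rangle$, and (16) follows. ∎

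We can now derive the scaling equations. We assume that the edges satisfy

$$\langle(g^{(0)}-m_0)^4\rangle\le C_4 \tag{18}$$

for a fixed $C_4$, on which constants may depend. All nonrandom edges qualify.

**Lemma 5.** *Assume (18) and $p_n\le4$. There is a constant $m_*$ such that, as long as $m_0,\dots,m_n\ge m_*$, the variance $s_n^2$ is bounded by a constant. Moreover, with $\epsilon_n=2^{-n}+1/m_n$,*

$$m_{n+1}=\frac{p_n}2\Big[m_n-\frac\theta3+O(\epsilon_n)\Big], \tag{19}$$

$$s_{n+1}^2=p_n\Big[\frac{s_n^2}8+\frac7{60\beta}+O(\epsilon_n^{1/2})\Big], \tag{20}$$

$$m_{n+1}^2=\frac{p_n^2}4\Big[m_n^2-s_n^2-\frac1{15}+O(\epsilon_n)\Big]\qquad\text{if }\beta=2. \tag{21}$$

*Proof.* Drop the index $n$, let $f^4$ be the fourth central moment, and let primes refer to one branch $A\circ B$. From $g'=h+O(1)$ and (7),

$$\Big|m'-\frac m2\Big|\le\frac{s^2}m+C,\qquad s'\le\frac s{\sqrt8}+\frac{f^2}m+C,\qquad f'\le\frac f{8^{1/4}}+\frac{s^2}m+C.$$

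Adding at most four independent branches gives $s_{n+1}\le2s'$ and $f_{n+1}\le\sqrt2f'+3s'$. Both $2/\sqrt8$ and $\sqrt2/8^{1/4}$ are less than one. Hence a region $s\le K_1$, $f\le K_2$ is preserved, provided that $K_1$, then $K_2$, then $m_*$ are chosen large. We may also assume $m_{n+1}\ge\frac25p_nm_n$.

Let $\Omega$ be the event that $G_A$ and $G_B$ lie within $m/20$ of $m$. Then $\mathbb P(\Omega^c)=O(m^{-4})$ and $\langle G\,1_{\Omega^c}\rangle=O(1)$. On $\Omega$ we have $\lambda^4,\mu^4\le0.076$. The quadratic term in (13) is always at most $\frac43(|a_A|+|a_B|)$ in modulus.

Since $a$ and $b$ add in parallel, $\omega_n=\langle|a|+|b|/100\rangle$ obeys

$$\omega_{n+1}\le p_n(\omega_n/5+C).$$

Therefore $\omega_n\le C+C2^{-n}m_n$, that is, $\omega_n/m_n=O(\epsilon_n)$.

On $\Omega$ we may thus evaluate the corrections in (14)–(16) at $\lambda=\frac12$, $G=2m$, $a=b=0$. This gives

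$$\frac\kappa G=\frac16,\qquad \mathrm{var}\,g=\frac2\beta\Big[\frac1{36}+\frac1{60}+\frac1{72}\Big]=\frac7{60\beta},\qquad \frac{\mathrm{tr}\,v^2\Gamma^2r^2}{G^2}=\frac1{60m},\qquad \mathrm{tr}\,v\Gamma^2=0.$$

In (14) and (15) the resulting errors are bounded and $O(\epsilon_n)$ in $L^1$, hence $O(\epsilon_n^{1/2})$ in $L^2$. In (16) they are $O(\epsilon_n/m)$ in $L^1$.

Finally, (7) and the bound on $f$ give

$$\langle h\rangle=\frac m2-\frac{s^2}{4m}+O(m^{-2}),\qquad \mathrm{var}\,h=\frac{s^2}8+O(m^{-1}).$$

Adding $p_n$ independent branches proves (19)–(21). ∎

For $\beta=2$ the correction of order one in (19) vanishes. The decrease in (21) comes partly from the vertex and partly from the conductance fluctuations of the previous generation.

**Theorem 2.** *On the diamond lattice $p_n\equiv2$, assume (18) and let $m_0$ be large. For $L_n\le\xi$,*

$$\beta=1:\qquad m_n=m_0-\tfrac13n+O(\log m_0),\qquad \log_2\xi=3m_0+O(\log m_0),$$

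$$\beta=2:\qquad m_n^2=m_0^2-\tfrac29n+O(m_0^{3/2}),\qquad \log_2\xi=\tfrac92m_0^2+O(m_0^{3/2}).$$

*In all three classes, $s_n^2=\frac{14}{45\beta}+O(\epsilon_n^{1/2})$ as long as $m_0,\dots,m_n\ge m_*$.*

*Proof.* By (19), $m_n$ changes by $O(1)$ per step, so $\epsilon_j\le C2^{n-j}\epsilon_n$ for $j\le n$. Equation (20) contracts by a factor $\frac14$ towards $14/45\beta$, which proves the last statement.

For $\beta=2$, Eq. (21) becomes $m_{n+1}^2=m_n^2-\frac29+O(\epsilon_n^{1/2})$. For $\beta=1$ we have $m_{n+1}=m_n-\frac13+O(\epsilon_n)$.

Enlarge $m_*$ if necessary. After a bounded number of steps, $m_n^\beta$ then decreases by at least a fixed amount per step, until $m_n<m_*$. The errors therefore sum to $O(\log m_0)$ and $O(m_0^{3/2})$, respectively. By the proof of Theorem 1, a bounded number of further steps gives $m_n\le1$. ∎

To describe transitions we use *uniform edges*, whose $N$ transmission eigenvalues all equal $T\in(0,1]$. By (2), the law of $g^{(n)}$ is continuous in $T$. The phases are ordered by the following lemma, which is in the spirit of Poudevigne's monotonicity theorem for reinforced processes [18].

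**Lemma 6.** *For uniform edges, $m_n$ is nondecreasing in $T$, in all three classes.*

*Proof.* Consider bounded continuous symmetric functions $F$ of the transmission eigenvalues. Call $F$ *subharmonic* if $\rho\mapsto F(\mathrm{spec}(1-\rho\rho^*))$ is plurisubharmonic on the strict contractions, with $\rho=\rho^R$ for $\beta=1,4$. The function $-g$ is subharmonic. Placing a fixed conductor in parallel preserves the property.

So does the operation $F\mapsto\langle F(\,\cdot\circ B)\rangle$. If $\rho$ is the reflection matrix of $A$, that of $A\circ B$ on the side of $B$ may be taken as

$$r_B+\tau_B\big[(U^{-1}+\rho\oplus r_B)^{-1}\big]_{BB}\,\tau_B .$$

This is holomorphic in $\rho$. For almost every $U$ it is a strict contraction at $\rho=0$, and hence everywhere by the maximum principle.

The transmission eigenvalues of $A\circ B$ and $B\circ A$ have the same law. Descending through the generations, we conclude that $-m_n$ is subharmonic in each edge. On the disc $\rho=z\cdot1$ it is radial, and therefore nondecreasing in $|z|$. Now change the edges one at a time. ∎

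**Theorem 3.** *Let $p_n\ge2$ be periodic and not identically $2$, and let $\beta\in\{1,2,4\}$.*

*(a) For arbitrary edges, $g^{(n)}L_n/\Sigma_n$ converges in $L^1$ to a constant $\sigma\ge0$.*

*(b) For uniform edges with $N$ large enough, there are $0<T_-\le T_+<1$ such that the network is localized for $T<T_-$, and $\sigma>0$ for $T>T_+$. For $T\in[T_-,T_+]$ and all $n$, we have $\mathbb P(g^{(n)}\ge c)\ge c$ and $\mathbb P(g^{(n)}\le C)\ge c$, with constants $c,C>0$.*

*(c) On the lattice of dimension $2+1/k$, put $g_c=2k/3$ for $\beta=1$ and $g_c=(8k/27)^{1/2}$ for $\beta=2$. Assume (18) and fix $\eta\in(0,1)$. For large $k$, we have $\sigma>0$ if $m_0\ge(1+\eta)g_c$, and the network is localized if $m_0\le(1-\eta)g_c$.*

*Proof.* (a) Put $X_n=g^{(n)}L_n/\Sigma_n$. From $g=h+O(1)$ and (7),

$$\langle X_{n+1}\rangle\le\langle X_n\rangle-\mathrm{var}\sqrt{X_n}+CL_n/\Sigma_n .$$

The last term is summable. Hence $\langle X_n\rangle$ converges and $\mathrm{var}\sqrt{X_n}\to0$, which proves (a).

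(b) We first show that there are $C,c>0$ such that

$$\mathbb P(g^{(n)}\le C)<c\ \text{ for some }n\quad\Longleftrightarrow\quad\sigma>0. \tag{22}$$

The implication from right to left follows from (a). For the converse, put $\gamma=C\,1(g^{(n)}>C)$. In later generations let $\gamma$ add in parallel, and in series let

$$\gamma'=\big(h(\gamma_A,\gamma_B)-|g'-h(G_A,G_B)|\big)_+ .$$

Since $h$ is increasing, $\gamma\le g$ in every generation. By (7), the mean $\bar\gamma$ and the relative standard deviation $\delta$ of $\gamma$ obey

$$\bar\gamma_{\rm new}=\frac p2\,\bar\gamma\,\big[1+O(\delta^2+\bar\gamma^{-1})\big],\qquad \delta_{\rm new}\le\sqrt{2/p}\;\delta\,\big[1+O(\delta^2+\bar\gamma^{-1})\big]+O(\bar\gamma^{-1}).$$

The product of $2/p$ over a period is less than one. If $c$ and $1/C$ are small, then $\delta$ and $1/\bar\gamma$ decay geometrically. Thus $\bar\gamma L_n/\Sigma_n$ has a positive limit, which proves (22).

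By (6), (22) and continuity, the set of localized $T$ and the set where $\sigma>0$ are open in $(0,1]$. They are disjoint, and by Lemma 6 they are intervals. The first contains all small $T$, and the second contains $T=1$ when $N>C$. Between them, $q_n\ge q_*$ and the left side of (22) fails, for every $n$.

(c) Sum (19)–(21) over a period, as in the proof of Theorem 2. As long as the mean stays above $m_*$, the quantity $x_j=m_{jk}^\beta$ obeys

$$x_{j+1}=2^\beta\big(x_j-\alpha_\beta k+o(k)\big),\qquad \alpha_1=\tfrac13,\quad \alpha_2=\tfrac29 .$$

The error is uniform, because within a period $\epsilon_n$ exceeds any fixed level for only a bounded number of steps. Without the error, this map has the unstable fixed point $g_c^\beta$.

Starting above $(1+\eta)g_c$, the mean stays above $m_*$ and tends to infinity with bounded variance, so (22) applies. Starting below $(1-\eta)g_c$, it eventually falls below $m_*$. By Lemma 1 it is then at most $2m_*$ when the next period begins. For large $k$, the following $k-1$ steps give $q_n<q_*$, by the proof of Theorem 1. ∎

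We come finally to the symplectic class, for which Lemma 1 fails.

**Theorem 4.** *Let $\beta=4$, assume (18), and let $m_0$ exceed a constant that depends only on $C_4$.*

*(a) On the diamond lattice $p_n\equiv2$,*

$$m_n=m_0+\tfrac16n+O(\log(n+2)),\qquad s_n^2\to\tfrac7{90}.$$

*(b) On the lattice of dimension $2-1/k$ with $k$ large enough, for all large $j$ and all $0\le i<k$,*

$$m_{jk+i}=\frac{k+i}6+O(1),\qquad c\le s_{jk+i}^2\le C,$$

*with constants independent of $k$, $N$ and $m_0$.*

*On both lattices, uniform edges with $N$ large are localized exactly for $T<T_-$, for some $T_-\in(0,1)$.*

*Proof.* Here $\theta=-\frac12$. If $m_*$ is large, (19) shows that a step with $p_n=2$ increases the mean by at least $\frac1{12}-C2^{-n}$. A run of $i$ such steps that starts above $m_*+2C$ therefore ends above $m_*+i/12$. Summing (19) and using Theorem 2 proves (a).

In case (b) the same summation gives

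$$m_{(j+1)k}=\tfrac12\big(m_{jk}+k/6\big)+O(\log k).$$

For large $k$ this exceeds $k/13\ge m_*+2C$, so the argument can be repeated indefinitely. From the second period on, the errors $\epsilon_n$ sum to $O(1)$ over a period. The recursion then contracts to within $O(1)$ of $k/6$. The bounds on the variance follow from Lemma 5 and (20).

For the last statement, the localized values of $T$ form an open interval $(0,T_-)$, by (6) and Lemma 6. By (a) and (b), it contains no $T$ for which $NT$ is large. ∎

A symplectic conductor whose mean conductance and variance neither vanish nor diverge is thus excluded by Eq. (1) for $d=1$, but exists for $d=2-\varepsilon$. There the gain from antilocalization balances the classical loss at a conductance of order $1/\varepsilon$.

Several questions remain. We have not shown that $T_-=T_+$, nor that the critical conductance distributions converge. We have also not located the dimension at which the phase of Theorem 4(b) disappears. The coefficients $\frac13$, $\frac29$ and $\frac16$ belong to the diamond lattice. The recursion relies on its series–parallel structure, so the corresponding laws on $\mathbb Z^2$ need a further idea.

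---

[1] E. Abrahams, P. W. Anderson, D. C. Licciardello, and T. V. Ramakrishnan, Phys. Rev. Lett. **42**, 673 (1979).

[2] F. Wegner, Z. Phys. B **35**, 207 (1979); S. Hikami, A. I. Larkin, and Y. Nagaoka, Prog. Theor. Phys. **63**, 707 (1980).

[3] O. N. Dorokhov, JETP Lett. **36**, 318 (1982); P. A. Mello, P. Pereyra, and N. Kumar, Ann. Phys. **181**, 290 (1988).

[4] K. Frahm, Phys. Rev. Lett. **74**, 4706 (1995).

[5] M. R. Zirnbauer, Phys. Rev. Lett. **69**, 1584 (1992).

[6] P. W. Brouwer and K. Frahm, Phys. Rev. B **53**, 1490 (1996).

[7] Y. Asada, K. Slevin, and T. Ohtsuki, Phys. Rev. B **73**, 041102 (2006); D. Sticlet and A. Akhmerov, Phys. Rev. B **94**, 161115 (2016).

[8] OpenAI, *Pure-Point Spectrum for the Two-Dimensional Anderson Model at Every Positive Disorder* and *Absolutely Continuous Spectrum for Weak-Disorder Anderson Models in Dimensions at Least Three*, preprints (2026), github.com/openai/math.

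[9] *Quantum diffusion at fixed weak disorder in the three-dimensional Anderson model*, arXiv:2612.44282.

[10] B. Shapiro, Phys. Rev. Lett. **48**, 823 (1982); A. Cohen, Y. Roth, and B. Shapiro, Phys. Rev. B **38**, 12125 (1988).

[11] D. P. Arovas, M. Janssen, and B. Shapiro, arXiv:cond-mat/9702146; M. Janssen, R. Merkt, and A. Weymer, arXiv:cond-mat/9810148.

[12] P. von Soosten and S. Warzel, arXiv:1608.01602.

[13] A. N. Berker and S. Ostlund, J. Phys. C **12**, 4961 (1979).

[14] For the polar decomposition and the circular ensembles, see C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).

[15] J. J. M. Verbaarschot, H. A. Weidenmüller, and M. R. Zirnbauer, Phys. Rep. **129**, 367 (1985).

[16] Yu. V. Nazarov, Phys. Rev. Lett. **73**, 134 (1994); Superlattices Microstruct. **25**, 1221 (1999).

[17] P. W. Brouwer and C. W. J. Beenakker, J. Math. Phys. **37**, 4904 (1996).

[18] R. Poudevigne-Auboiron, *Monotonicity and phase transition for the VRJP and the ERRW*, J. Eur. Math. Soc. **26** (2024).
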